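# WHEN ARE LINEAR ESTIMATORS ASYMPTOTICALLY MINIMAX IN ILL-POSED PROBLEMS?

Claude

*Autonomous unpublished manuscript*

We consider the estimation of $B\theta$, with quadratic loss, when $\theta$ lies in the unit ball of a Hilbert space and $A\theta$ is observed in white Gaussian noise. Here $A$ is any bounded operator and $B$ any nonzero compact operator. We prove a converse to Pinsker's theorem: a necessary and sufficient condition for linear estimators to be asymptotically minimax. For risks of power type that are slower than parametric, the condition says that the risk under bounded deterministic noise is of smaller order than the statistical risk. For all risks of power type we construct an asymptotically minimax estimator, nonlinear in general. In the periodic three-dimensional Cauchy problem for the Laplace equation with analytic data, linear estimators of the solution on a coordinate line are asymptotically minimax exactly when the line lies at most halfway across the layer of analyticity.

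AMS subject classifications: 62G05, 62G20, 62C20.
Keywords and phrases: ill-posed problems, Pinsker's theorem, optimal recovery, asymptotically minimax estimator.

## 1 Introduction

Golubev & Khasminskii (2001) studied Hadamard's problem

$$\Delta u=0,\qquad u(x,0)=0,\qquad u'_y(x,0)=\varphi(x)\tag{1}$$

in the plane, for a periodic analytic function $\varphi$ observed in white noise. They pointed out two unusual features. The minimax rate is the same as under deterministic noise of small norm, and the asymptotically minimax estimator is in general nonlinear. Numerical differentiation on a Sobolev ball behaves in the opposite way on both counts. There the statistical rate is slower than the deterministic one, and a linear estimator is asymptotically minimax by the theorem of Pinsker (1980). We shall show that, for a wide class of problems, the two features are equivalent.

Let $A$ be a bounded operator and $B\ne0$ a compact operator, acting from a real separable Hilbert space $H$ into two such spaces. We observe

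$$Y=A\theta+\varepsilon\xi,\qquad \|\theta\|\le1,\tag{2}$$

where $\xi$ is white Gaussian noise, and we estimate $B\theta$. This covers every bounded ellipsoid, since it is a linear image of the ball. We do not assume that $A^*A$ and $B^*B$ commute. The minimax risk and the linear minimax risk are

$$r_\varepsilon=\inf_T\sup_{\|\theta\|\le1}\mathrm E_\theta\|T(Y)-B\theta\|^2,\qquad 
\ell_\varepsilon=\min_K\big\{\|B-KA\|^2+\varepsilon^2\|K\|_2^2\big\},$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. By strict convexity the minimum is attained at a unique filter $K_\varepsilon$. Linear estimators are called asymptotically minimax if $r_\varepsilon/\ell_\varepsilon\to1$ as $\varepsilon\to0$.

The deterministic approach leads instead to

$$d_\varepsilon=\inf_T\sup_{\|\theta\|\le1,\ \|n\|\le\varepsilon}\|T(A\theta+n)-B\theta\|^2 .$$

It is elementary that $\omega_\varepsilon^2\le d_\varepsilon\le4\omega_\varepsilon^2$, where

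$$\omega_\varepsilon=\sup\{\|B\theta\|:\ \|\theta\|\le1,\ \|A\theta\|\le\varepsilon\}.$$

For diagonal problems Pinsker (1980) gave sufficient conditions for $r_\varepsilon/\ell_\varepsilon\to1$. Refinements and remainder bounds are due to Belitser & Levit (1995) and Allard (2025). The ratio $\ell_\varepsilon/r_\varepsilon$ is at most $1.25$ for diagonal problems (Donoho, Liu & MacGibbon (1990)) and for linear functionals (Donoho (1994)). Bounds without commutativity were obtained by Juditsky & Nemirovski (2018) and Pathak, Wainwright & Xiao (2024). For linear functionals, nonlinear improvements go back to Sacks & Strawderman (1982), and the connection with $\omega_\varepsilon$ is developed in Donoho (1994). These results do not characterize the problems (2) in which the ratio tends to one, nor do they give an asymptotically minimax estimator when it does not.

We shall see that the first question is decided by the index

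$$\iota_\varepsilon=\frac1{\ell_\varepsilon}\,\sup_{w\ne0}\frac{\varepsilon^2\|K_\varepsilon w\|^2}{\|w\|^2+\varepsilon^{-2}\|A^*w\|^2}\in[0,1].\tag{3}$$

It is the largest share of the risk caused by a single component of the noise, with a discount on components in which the signal can be much larger than the noise. Theorem 2.1 shows, with no further assumption, that $r_\varepsilon/\ell_\varepsilon\to1$ if and only if $\iota_\varepsilon\to0$.

We say that the risk is *of power type* if

$$\lim_{t\to\infty}\limsup_{\varepsilon\to0}\ r_{\varepsilon/t}/r_\varepsilon=0,\tag{4}$$

and that it is *slower than parametric* if

$$\lim_{t\to\infty}\limsup_{\varepsilon\to0}\ r_{t\varepsilon}/(t^2r_\varepsilon)=0.\tag{5}$$

Both conditions hold when $r_\varepsilon\asymp\varepsilon^{2\gamma}\log^q(1/\varepsilon)$ with $0<\gamma<1$. Under (4) and (5) the criterion becomes $d_\varepsilon=o(r_\varepsilon)$ (Theorem 2.2). A question about exact constants is thus settled by comparing two rates.

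In Section 3, under (4) alone, we construct an asymptotically minimax estimator whether or not the criterion holds. In Section 4 we return to (1) in three dimensions.

## 2 Main results

In this section and the next, $C$ and $c$ are positive absolute constants. Replacing $A$ by $A/\varepsilon$, we may take $\varepsilon=1$ in any statement about one noise level. We then drop the subscript and write

$$\Gamma=B-KA,\qquad \kappa=\|\Gamma\|,\qquad\text{so that}\quad \ell=\kappa^2+\|K\|_2^2 .$$

For a trace class operator $S\ge0$ put

$$f(K',S)=\|(B-K'A)S^{1/2}\|_2^2+\|K'\|_2^2,\qquad g(S)=\min_{K'}f(K',S).$$

Then $g(S)$ is the Bayes risk of the prior $\mathcal N(0,S)$. We need two lemmas. The first describes the usual saddle point of the linear problem.

**Lemma 2.1** *Let $\varepsilon=1$. There is $\Sigma\ge0$ with $\operatorname{tr}\Sigma=1$ and $g(\Sigma)=\ell$ such that*

$$K=\Gamma\Sigma A^*,\qquad \Gamma^*\Gamma\Sigma=\kappa^2\Sigma,\qquad \|Kw\|=\kappa\|\Sigma A^*w\|.\tag{6}$$

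*Moreover, $\|K\|^2\le\omega^2\le2\ell$, and $g(s\Sigma)\ge\max(s\ell,\ \ell-\kappa^2/s)$ for $0<s\le1$.*

**Proof** The set $\{S\ge0:\operatorname{tr}S\le1\}$ is convex and weak-$*$ compact. The function $f$ is convex in $K'$. It is affine and continuous in $S$, because $B-K'A$ is compact. By the minimax theorem of Fan (1953), $\max_Sg(S)=\ell$. If $\Sigma$ is a maximizer, then $(K,\Sigma)$ is a saddle point.

Stationarity in $K$ gives $K=\Gamma\Sigma A^*$. In particular $\kappa>0$, since $B\neq0$. Maximality in $S$ shows that $\Sigma$ has unit trace and is carried by the top eigenspace of $\Gamma^*\Gamma$. This proves (6).

By (6), $Kw=B\theta$ with $\theta=\Sigma A^*(I+A\Sigma A^*)^{-1}w$. Both $\|\theta\|$ and $\|A\theta\|$ are at most $\|w\|$, so $\|K\|\le\omega$. Also $\omega\le\kappa+\|K\|\le\sqrt{2\ell}$.

The bound $g(s\Sigma)\ge s\ell$ is clear. For any $K'$, (6) gives

$$\langle(B-K'A)\Sigma^{1/2},\Gamma\Sigma^{1/2}\rangle_2+\langle K',K\rangle_2=\ell .$$

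Hence $\ell^2\le f(K',s\Sigma)(\kappa^2/s+\ell)$ by the Cauchy–Schwarz inequality, and the last bound follows. ∎

**Lemma 2.2** *Let $\mathrm P$ be the joint law of $(\theta,Y)$ under a prior on $H$, and let $\mathrm P'$ be another law. Suppose that*

$$\mathrm P(\|\theta\|>1)+\sup_{\mathcal A}|\mathrm P(\mathcal A)-\mathrm P'(\mathcal A)|\le p$$

*and that $\mathrm E'\|T_0(Y)-B\theta\|^4\le m^2$ for some estimator $T_0$. Then*

$$r\ge\inf_T\mathrm E'\|T(Y)-B\theta\|^2-8m\sqrt p .$$

**Proof** Given an estimator $T$, let $\widetilde T$ be its projection onto the ball with center $T_0$ and radius $\rho$. Put $X=\|T_0-B\theta\|$. On $\{X\le\rho\}$ the loss of $\widetilde T$ is at most that of $T$, and at most $4\rho^2$. On $\{X>\rho\}$ it is at most $4X^2$. Therefore

$$\mathrm E'\|\widetilde T-B\theta\|^2\le\sup_{\|\theta\|\le1}\mathrm E_\theta\|T-B\theta\|^2+4\rho^2p+4m^2/\rho^2 .$$

It remains to minimize in $\rho$ and $T$. ∎

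**Theorem 2.1** *For every problem (2) and every $\varepsilon>0$*

$$\frac{\iota_\varepsilon}{11}\exp\big(-8/\iota_\varepsilon^{2}\big)\ \le\ 1-\frac{r_\varepsilon}{\ell_\varepsilon}\ \le\ C\,\iota_\varepsilon^{1/24},\tag{7}$$

*where the left side is zero if $\iota_\varepsilon=0$. Consequently, along any sequence of triples $(A,B,\varepsilon)$, we have $r_\varepsilon/\ell_\varepsilon\to1$ if and only if $\iota_\varepsilon\to0$.*

**Proof** We take $\varepsilon=1$ and rescale $B$ so that $\ell=1$. In the first step we improve the linear estimator by a bounded function of one statistic. In the second we build a prior from a Gaussian part whose norm concentrates and a bounded part that the data hardly detect.

*Step 1: the left inequality.* Let $\iota>0$. Since $K$ is compact, the supremum in (3) is attained at a unit vector $w$. Put

$$x=A^*w,\qquad a=\|x\|,\qquad\tau=\langle x,\Sigma x\rangle\le a^2,\qquad v=1+\tau .$$

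By (6) and $\Sigma^2\le\Sigma$,

$$\iota(1+a^2)=\kappa^2\|\Sigma x\|^2\le\kappa^2\tau\le\tau .\tag{8}$$

The statistic $Z=\langle w,Y\rangle$ is $\mathcal N(t,1)$, where $t=\langle x,\theta\rangle$ and $|t|\le a$. For a bounded Lipschitz function $h$ consider

$$T=KY+a^{-2}h(Z)\,\Gamma x .$$

By (6), $\langle\Gamma x,Kw\rangle=\kappa^2\tau$. Gaussian integration by parts therefore gives

$$\mathrm E_\theta\|T-B\theta\|^2=\|K\|_2^2+2a^{-2}\kappa^2\tau\,\mathrm E h'(Z)+\mathrm E\big\|\Gamma\big(\theta-a^{-2}h(Z)x\big)\big\|^2 .$$

The last term is at most $\kappa^2\,\mathrm E[1-2a^{-2}th(Z)+a^{-2}h^2(Z)]$. Since $\mathrm EZh(Z)=t\,\mathrm Eh(Z)+\mathrm Eh'(Z)$, we obtain

$$\mathrm E_\theta\|T-B\theta\|^2\le1+\frac{\kappa^2}{a^2}\,\mathrm E\big[2\big(vh'(Z)-Zh(Z)\big)+h^2(Z)\big].\tag{9}$$

We choose $h$ by solving the equation of Stein (1972). Let $\zeta$ be standard normal, and put

$$q=\frac{a+1}{\sqrt v-1},\qquad \phi(z)=\frac{\mathbf 1\{|z|>q\sqrt v\}}{\mathrm P(|\zeta|>q)}-1,\qquad h_0(z)=\frac{e^{z^2/2v}}{v}\int_0^z\phi(s)e^{-s^2/2v}ds .$$

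Then $vh_0'-zh_0=\phi$. The function $\phi$ has mean zero under $\mathcal N(0,v)$. Hence for $|z|>q\sqrt v$ the function $|h_0|$ is a multiple of the Mills ratio and decreases in $|z|$. It follows that $h_0$ is Lipschitz and that $h_0^2\le\pi e^{q^2}/(2v)$ everywhere.

Since $q\sqrt v-a=q+1$,

$$\mathrm P_\theta(|Z|>q\sqrt v)\le\mathrm P(|\zeta|>q+1)\le e^{-1/2}\,\mathrm P(|\zeta|>q).$$

Thus $\mathrm E_\theta\phi(Z)\le-c_0$ on the whole ball, where $c_0=1-e^{-1/2}$. Taking $h=(2c_0v/\pi)e^{-q^2}h_0$ in (9), we find

$$1-r\ge\frac{2c_0^2}{\pi}\,\frac{\kappa^2v}{a^2}\,e^{-q^2}.$$

Here $2c_0^2/\pi>1/11$. By (8), $\kappa^2v/a^2\ge\iota$ and

$$q=\frac{(a+1)(\sqrt v+1)}{\tau}\le\frac{2\sqrt2\,(1+a^2)}{\tau}\le\frac{2\sqrt2}{\iota}.$$

This proves the left inequality.

*Step 2: the right inequality.* It suffices to prove that $r\ge1-C\eta^{1/4}$ whenever $4\iota\le\eta^6$ and $\eta>0$ is smaller than an absolute constant.

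Suppose first that $\kappa^2\le\eta$, and take the prior $\mathcal N(0,\sqrt\eta\,\Sigma)$. It gives mass at most $\sqrt\eta$ to $\{\|\theta\|>1\}$. By Lemma 2.1 its Bayes risk lies between $1-\sqrt\eta$ and $1$. The error of the Bayes estimator is Gaussian, so its fourth moment is at most $3$. Lemma 2.2 with $\mathrm P'=\mathrm P$ gives the claim.

Now let $\kappa^2>\eta$. Let $\Pi$ be the spectral projection of $A^*A$ for $[0,\eta]$, and let $\Pi'=I-\Pi$. Each $x$ in the range of $\Pi'$ equals $A^*w$ for some $w$ with $\|w\|^2\le\|x\|^2/\eta$. So (3) and (6) give

$$\|\Sigma\Pi'\|^2\le2\iota/\eta^2\le\eta^4/2 .$$

Let $\Sigma_+$ be the part of $\Sigma$ with eigenvalues greater than $\eta$. Its rank is at most $1/\eta$, and $\Sigma_+\le\Sigma^2/\eta$. Hence $\operatorname{tr}\Pi'\Sigma_+\Pi'\le\eta^2/2$. We also have

$$\Sigma_+\le(1+\eta)\Pi\Sigma_+\Pi+(1+\eta^{-1})\Pi'\Sigma_+\Pi' .$$

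Put $s=1-\eta^{1/4}$ and

$$S_0=s(1+\eta)\Pi\Sigma_+\Pi,\qquad S_1=s\big[\Sigma-\Sigma_++(1+\eta^{-1})\Pi'\Sigma_+\Pi'\big].$$

Then

$$s\Sigma\le S_0+S_1,\qquad \|S_1\|\le2\eta,\qquad\operatorname{tr}(S_0+S_1)\le s(1+2\eta)\le1-\eta^{1/4}/2 .\tag{10}$$

Take $\theta=\theta_0+\theta_1$ with independent terms. Here $\theta_1$ is $\mathcal N(0,S_1)$, and $\theta_0=\sum_i\pm\sqrt{\mu_i}\,e_i$, where $(\mu_i,e_i)$ are the eigenpairs of $S_0$ and the signs are independent and symmetric. Then $\|\theta_0\|^2=\operatorname{tr}S_0$ is constant, $\|A\theta_0\|\le\sqrt\eta$, and $\|B\theta_0\|\le\kappa+\|K\|\sqrt\eta\le2$. Moreover,

$$\operatorname{Var}\|\theta\|^2=2\operatorname{tr}S_1^2+4\operatorname{tr}S_0S_1\le8\eta .$$

By (10) and Chebyshev's inequality, $\mathrm P(\|\theta\|>1)\le32\sqrt\eta$.

Let $\mathrm P'$ be the law of $(\theta,A\theta_1+\xi)$. Its total variation distance from $\mathrm P$ is at most $\sqrt\eta$. Under $\mathrm P'$ the Bayes estimator is $K'Y$, where $K'$ minimizes $f(\cdot,S_1)$, and $\|K'\|_2^2\le g(S_1)\le1$. Its error has fourth moment at most $C$, and its risk is $r'=g(S_1)+\|BS_0^{1/2}\|_2^2$. By (10),

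$$s\le g(s\Sigma)\le f(K',S_0+S_1)\le g(S_1)+\big(\|BS_0^{1/2}\|_2+\sqrt\eta\big)^2\le r'+5\sqrt\eta .$$

Lemma 2.2 now gives $r\ge1-C\eta^{1/4}$. ∎

**Remark 2.1** The exponents in (7) have not been optimized. In Pinsker's model $y_k=\theta_k+\sigma_k\xi_k$, $\sum a_k^2\theta_k^2\le1$, with minimax weights $\lambda_k=[1-\kappa a_k]_+$, the necessary and sufficient condition reads

$$\max_k\ \sigma_k^2\lambda_k^2\min(1,a_k^2\sigma_k^2)=o\Big(\sum_k\sigma_k^2\lambda_k\Big).$$

**Remark 2.2** Lemma 2.1 gives

$$\iota_\varepsilon\le\omega_\varepsilon^2/\ell_\varepsilon .\tag{11}$$

The two-point priors on $\{\theta,-\theta\}$ with $\|A\theta\|\le\varepsilon$ give $r_\varepsilon\ge c\,\omega_\varepsilon^2$. Using (7) when $\omega_\varepsilon^2/\ell_\varepsilon$ is small and this bound otherwise, we recover the known relation $c\,\ell_\varepsilon\le r_\varepsilon\le\ell_\varepsilon$. In particular, $r$ may be replaced by $\ell$ in (4) and (5).

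The next theorem removes the filter $K_\varepsilon$ from the criterion.

**Theorem 2.2** *Let $A$ and $B$ be fixed, and let (4) and (5) hold. Then linear estimators are asymptotically minimax if and only if $d_\varepsilon=o(r_\varepsilon)$ as $\varepsilon\to0$.*

**Proof** Sufficiency follows from (7) and (11). Conversely, let $r_\varepsilon/\ell_\varepsilon\to1$, so that $\iota_\varepsilon\to0$. Fix $t>1$ and take $\theta$ with $\|\theta\|\le1$, $\|A\theta\|\le\varepsilon$. Write $\theta=\theta'+\theta''$, where $\theta'$ is the component in the spectral subspace $\{A^*A\le t^2\varepsilon^2\}$.

We have $\|t\theta''\|\le1$ and $\|tA\theta''\|\le t\varepsilon$. Hence $\|B\theta''\|\le\omega_{t\varepsilon}/t\le\sqrt{2\ell_{t\varepsilon}}/t$.

The vector $w=A\theta'$ satisfies $\|w\|\le\varepsilon$ and $\|A^*w\|\le t\varepsilon^2$. By (3) at the noise level $\varepsilon/t$,

$$\|K_{\varepsilon/t}w\|^2\le2t^6\iota_{\varepsilon/t}\,\ell_{\varepsilon/t}.$$

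Also $\|B\theta'-K_{\varepsilon/t}w\|^2\le\ell_{\varepsilon/t}$. Altogether,

$$\frac{\omega_\varepsilon}{\sqrt{\ell_\varepsilon}}\le\Big(\frac{2\ell_{t\varepsilon}}{t^2\ell_\varepsilon}\Big)^{1/2}+\Big(\frac{\ell_{\varepsilon/t}}{\ell_\varepsilon}\Big)^{1/2}\Big(1+\sqrt{2t^6\iota_{\varepsilon/t}}\Big).$$

Let $\varepsilon\to0$ and then $t\to\infty$. By (4) and (5) we get $\omega_\varepsilon^2=o(\ell_\varepsilon)$. ∎

**Remark 2.3** At the two extremes of the scale of rates, linear estimators are always asymptotically minimax. Using $K_\varepsilon$ at the noise levels $\varepsilon/2$ and $2\varepsilon$ gives

$$\ell_{\varepsilon/2}\le\ell_\varepsilon-\tfrac34\varepsilon^2\|K_\varepsilon\|_2^2,\qquad \ell_{2\varepsilon}\le4\ell_\varepsilon-3\|B-K_\varepsilon A\|^2 .$$

By (3) and (6), $\iota_\varepsilon\ell_\varepsilon\le\min(\varepsilon^2\|K_\varepsilon\|_2^2,\ \|B-K_\varepsilon A\|^2)$. So $\iota_\varepsilon\to0$ whenever $\ell_{2\varepsilon}/\ell_\varepsilon$ tends to $1$ or to $4$.

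This also shows that neither (4) nor (5) can be omitted from Theorem 2.2. For (4) take $A=\operatorname{diag}(e^{-k})$ and $B=\operatorname{diag}(1/k)$, where $\ell_\varepsilon\sim\log^{-2}(1/\varepsilon)$. For (5) take $A=B=1$ in dimension one. In both cases $d_\varepsilon\asymp r_\varepsilon$.

## 3 An asymptotically minimax estimator

We now show what replaces the linear estimator. Golubev & Khasminskii (2001) reduced their problem to a window of frequencies around the critical one. In general such a window coexists with a part on which linear estimators are efficient. The two parts share the constraint $\|\theta\|\le1$, and the estimator has to learn from the data how it is divided between them.

We again normalize $\varepsilon=1$, $\ell_1=1$. By the polar decomposition we may assume that $A$ is a nonnegative self-adjoint operator on $H$. Its spectral projections are denoted by $\Pi(a,b]$. For a subspace $H'$, let $r(H',s)$ and $\ell(H',s)$ be the minimax and the linear minimax risks over $\{\theta\in H':\|\theta\|^2\le s\}$. Both risks increase with $s$ and with the noise variance, and they are jointly homogeneous of degree one in these two variables. Therefore

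$$\text{multiplying } s \text{ or the noise variance by } t\ge1 \text{ multiplies either risk by at most } t.\tag{12}$$

Fix $\delta,\sigma\in(0,1)$, with $1/\delta$ an integer, and assume that

$$\ell_{\sigma}\le\delta^2\ell_1 .\tag{13}$$

Let $K_0$ be the minimax filter for the noise level $\sigma$, and put $\Gamma_0=B-K_0A$. Then $\|\Gamma_0\|\le\delta$ and $\|K_0\|_2\le\delta/\sigma$.

*The two subspaces.* Let $M_0\ge1/\sigma$ be large, depending only on $\delta$ and $\sigma$, and put $M_{j+1}=M_j^5$. The intervals $(M_j,M_{j+1}]$ are disjoint. Hence one of the first $\lceil\sigma^{-2}\rceil$ numbers $M_j$, which we call $M$, satisfies

$$\|K_0\Pi(M,M^5]\|_2\le\delta .$$

Put $\Pi_1=\Pi(1/M,M]$ and $\Pi_2=\Pi(M^5,\infty)$, and let $H_2$ be the range of $\Pi_2$.

Let $G$ be spanned by the left singular vectors of $K_0$ with singular values above $\delta/M$, and let $Q$ be the projection onto $G$. Then $\dim G\le M^2/\sigma^2$ and $\|(I-Q)K_0\|\le\delta/M$. Divide $(1/M,M]$ into the least number of intervals $(a_i,a_{i+1}]$ with $a_{i+1}\le(1+\delta)a_i$, and set

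$$H_1=\bigoplus_i\ \Pi(a_i,a_{i+1}]\,AK_0^*G .$$

The dimension of $H_1$ is bounded in terms of $\delta$ and $\sigma$ alone. We write $\theta_1,\theta_2$ for the projections of $\theta$ onto $H_1,H_2$.

*The nonlinear part.* On the range of $\Pi_1$ put $\widetilde A=\sum_ia_i\Pi(a_i,a_{i+1}]$. This operator commutes with the projection $\Pi_{H_1}$ onto $H_1$. Hence

$$\Lambda=A\widetilde A^{-1}\,\Pi_{H_1}\,\widetilde AA^{-1}\Pi_1$$

satisfies $\Lambda A\theta=A\theta_1$ and $\|\Lambda\|\le1+\delta$. Adding independent Gaussian noise to $\Lambda Y$, we obtain an observation of $A\theta_1$ in the finite-dimensional space $AH_1$, with white noise of level $1+\delta$.

For $s\le1$, let $T_s$ be a minimax estimator of $B\theta_1$ from this observation under the constraint $\|\theta_1\|^2\le s$. We take its values in the image of this ball under $B$, so that $\|T_s\|\le1+M$. By (12) its risk on the ball is at most $(1+\delta)^2r(H_1,s)$. It is independent of $\Pi_2Y$.

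*The linear part.* For $s$ in the grid $\{\delta,2\delta,\dots,1\}$, let $K^{(s)}=K^{(s)}\Pi_2$ be the filter attaining $\ell(H_2,s)$. Put

$$\Gamma_s=(B-K^{(s)}A)\Pi_2,\qquad F_s=(I-Q)(K^{(s)}-K_0)\Pi_2 .$$

Thus $\ell(H_2,s)=s\|\Gamma_s\|^2+\|K^{(s)}\|_2^2\le1$.

We select $s$ by a version of the discrepancy principle. Let $U$ be uniform on $[0,1]$ and independent of everything else. Let $\hat s$ be the least grid point with

$$\|F_sY\|^2-\|F_s\|_2^2\le s\|\Gamma_s\|^2+(3+U)\delta,\tag{14}$$

and let $\hat s=1$ if there is none. Our estimator is $T^*=T^*(\hat s)$, where

$$T^*(s)=QT_{1-s+\delta}+K_0\Pi(M,\infty)Y+F_sY .$$

Averaging over the auxiliary randomness can only reduce its risk.

**Theorem 3.1** *Let $\varepsilon=\ell_1=1$, assume (13), and put*

$$V=\sup_{0\le s\le1}\big[r(H_1,s)+\ell(H_2,1-s)\big].$$

*Then $\dim H_1\le N(\delta,\sigma)$, and*

$$V-C\delta\ \le\ r\ \le\ \sup_{\|\theta\|\le1}\mathrm E_\theta\|T^*-B\theta\|^2\ \le\ V+C\delta .$$

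*Consequently, for any fixed $A$ and $B$ satisfying (4), the estimator $T^*$ is asymptotically minimax if $\sigma=\sigma(\delta)$ is chosen by (4) and $\delta$ tends to zero slowly enough as $\varepsilon\to0$.*

**Proof** We begin with the lower bound. Fix $s$ and put $s_1=(1-\delta)s$, $s_2=1-s_1$. Take independent priors on the balls of squared radii $s_1$ and $s_2$ in $H_1$ and $H_2$. The pairs $(\theta_1,\Pi_1Y)$ and $(\theta_2,\Pi_2Y)$ are independent, so the Bayes risks add. By the minimax theorem of decision theory (Le Cam (1986)), each minimax risk is the supremum of the corresponding Bayes risks. Hence

$$r\ge r(H_1,s_1)+r(H_2,s_2).$$

The first term is at least $(1-\delta)r(H_1,s)$ by (12). After rescaling, the problem on $H_2$ has noise level $s_2^{-1/2}\le\delta^{-1/2}$, and $A\ge M^5$ on $H_2$. Unless $B$ vanishes on $H_2$, its index (3) is therefore at most $\delta^{-1}M^{-10}$. For large $M_0$, Theorem 2.1 shows that the second term is at least $(1-\delta)\ell(H_2,1-s)$. Since $V\le2$, we get $r\ge V-2\delta$.

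For the upper bound we first show that $\hat s$ essentially does not depend on the noise. Below, $C'$ denotes constants that depend only on $\delta$ and $\sigma$. We have $(K^{(s)}-K_0)A\Pi_2=\Gamma_0\Pi_2-\Gamma_s$ and $\|\Gamma_s\|\le\delta^{-1/2}$. Hence

$$\|(K^{(s)}-K_0)\Pi_2\|\le C'M^{-5},\qquad\|F_sA\theta\|\le(\|\Gamma_s\|+\delta)\|\theta_2\| .\tag{15}$$

The left side of (14) has mean $\|F_sA\theta\|^2$. Its variance is at most

$$\|F_s\|^2\big(4\|F_sA\theta\|^2+2\|F_s\|_2^2\big)\le C'M^{-10}.$$

Define $\bar s=\bar s(U,\theta)$ in the same way as $\hat s$, with the left side of (14) replaced by its mean. If $\hat s\ne\bar s$, then for some $s$ the threshold in (14) lies between the statistic and its mean. The threshold has density at most $1/\delta$, so $\mathrm P_\theta(\hat s\ne\bar s)\le C'M^{-5}$. For each $s$ we have $\mathrm E_\theta\|T^*(s)-B\theta\|^4\le C'M^4$. By the Cauchy–Schwarz inequality, the event $\{\hat s\ne\bar s\}$ contributes at most $C'M^{-1/2}\le\delta$ to the risk. It thus suffices to bound the risk of $T^*(\bar s)$ for fixed $U$.

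By (15), every grid point $s\ge\|\theta_2\|^2$ satisfies $\|F_sA\theta\|^2\le s\|\Gamma_s\|^2+3\delta$. So $\bar s\le\|\theta_2\|^2+\delta$. Writing $s=\bar s$, we have

$$\|\theta_1\|^2\le1-s+\delta,\qquad\|F_sA\theta\|^2\le s\|\Gamma_s\|^2+4\delta .\tag{16}$$

The definition of $H_1$ gives $QK_0A\Pi_1\theta=QK_0A\theta_1$. Consequently $T^*(s)-B\theta=X+X'$, where

$$X=Q(T_{1-s+\delta}-B\theta_1)+QK_0\Pi_2\xi+(I-Q)K^{(s)}\xi+F_sA\theta,$$

$$X'=-\Gamma_0\theta+Q\Gamma_0\theta_1-(I-Q)K_0A\Pi_1\theta-K_0A\Pi[0,1/M]\theta+K_0\Pi(M,M^5]\xi .$$

Each of the five terms of $X'$ has root mean square at most $\delta$. The four terms of $X$ are orthogonal in mean square: the first two lie in $G$ and are independent, the last two lie in $G^\perp$, the middle two have mean zero, and the last is constant.

By (15) and the bound on $\dim G$, for large $M_0$,

$$\|QK_0\Pi_2\|_2\le\|QK^{(s)}\|_2+C'M^{-4}\le\|QK^{(s)}\|_2+\delta .$$

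Together with (16) and (12) this gives

$$\mathrm E_\theta\|X\|^2\le(1+\delta)^2r(H_1,1-s+\delta)+\ell(H_2,s)+7\delta\le(1+\delta)^3V+7\delta .$$

The upper bound follows. Finally, under (4), for each $\delta$ there is $\sigma$ with $\ell_{\sigma\varepsilon}\le\delta^2\ell_\varepsilon$ for all small $\varepsilon$. Since $r_\varepsilon\ge c\,\ell_\varepsilon$, this proves the last assertion. ∎

**Remark 3.1** Under (4), a prescribed relative accuracy thus requires only linear filters, finitely many quadratic statistics, and minimax problems whose dimension stays bounded as $\varepsilon\to0$. Theorems 2.1 and 3.1 supply an asymptotically minimax estimator whenever $\iota_\varepsilon\to0$ or (4) holds. We do not construct one when both fail.

## 4 The Cauchy problem in three dimensions

Consider (1) with $x=(x_1,x_2)$ and $\varphi$ of unit period in each variable. We use the real orthonormal basis

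$$e_k(x)=\prod_{i=1}^2(\cos2\pi k_ix_i+\sin2\pi k_ix_i),\qquad k\in\mathbf Z^2 .$$

If $\varphi=\sum\varphi_ke_k$, then $u(x,y)=\sum b_k\varphi_ke_k(x)$, where $b_k=\sinh(2\pi|k|y)/(2\pi|k|)$ and $b_0=y$. We observe $\varphi$ in white noise of level $\varepsilon$, and we know that

$$\sum_k\varphi_k^2\cosh(4\pi|k|L)\le D .$$

Fix $0<y<L$. We estimate $u$ at height $y$ in one of three settings: at the point $x=0$, in $L_2$ on the line $x_2=0$, or in $L_2$ on the plane. The norms are taken over one period. Put

$$\gamma=1-y/L,\qquad W=(4\pi L)^{-1}\log\varepsilon^{-2}.$$

Constants may now depend on $y$, $L$ and $D$.

**Theorem 4.1** *As $\varepsilon\to0$, the risks have the following orders.*

| Target | $d_\varepsilon$ | $r_\varepsilon/d_\varepsilon$ |
|---|---|---|
| point | $\varepsilon^{2\gamma}W^{-1}$ | $1$ |
| line, $y>L/2$ | $\varepsilon^{2\gamma}W^{-3/2}$ | $1$ |
| line, $y=L/2$ | $\varepsilon^{2\gamma}W^{-3/2}$ | $\sqrt{\log W}$ |
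| line, $y<L/2$ | $\varepsilon^{2\gamma}W^{-3/2}$ | $W^{\gamma-1/2}$ |
| plane | $\varepsilon^{2\gamma}W^{-2}$ | $W^{\gamma}$ |

*Linear estimators are asymptotically minimax on the plane for every $y$, at the point for no $y$, and on the line if and only if $y\le L/2$.*

**Proof** The rates in the table satisfy (4) and (5), so the last assertion follows from Theorem 2.2. By Remark 2.2 it suffices to find the orders of $\ell_\varepsilon$ and $\omega_\varepsilon^2$.

Write $\varphi_k=A_k\theta_k$ with $A_k^2=D/\cosh(4\pi|k|L)$. In each setting $\mathbf Z^2$ is divided into blocks $I_j$, and $B\theta$ has coordinates $\sum_{k\in I_j}b_kA_k\theta_k$. The blocks are, respectively, the whole lattice, the sets $\{k_1=j\}$, and single points.

Changing the sign of a block is a symmetry of the problem, so the unique filter $K_\varepsilon$ is block diagonal. Exchanging minimum and maximum as in Lemma 2.1, we get

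$$\ell_\varepsilon=\max_{p_j\ge0,\ \sum p_j\le1}\ \sum_j\psi_j(p_j),\qquad\psi_j(p)=\sum_{k\in I_j}b_k^2\,\frac{pA_k^2\varepsilon^2}{pA_k^2+\varepsilon^2}.$$

Also $\omega_\varepsilon^2\asymp\|B(I+A^2/\varepsilon^2)^{-1/2}\|^2=\max_j\psi_j(1)$. Put

$$z(p)=(4\pi L)^{-1}\log(p/\varepsilon^2),\qquad \chi(t)=\min\big(e^{4\pi yt},e^{-4\pi(L-y)t}\big).$$

Then $z(1)=W$, and uniformly in $j$ and $p>0$

$$\psi_j(p)\asymp\varepsilon^{2\gamma}p^{1-\gamma}S_j(z(p)),\qquad S_j(z)=\sum_{k\in I_j}\frac{\chi(|k|-z)}{(1+|k|)^2}.\tag{17}$$

We need a count of lattice points. For $t\ge|j|$, the real $k_2\ge0$ with $t\le|(j,k_2)|<t+1$ form an interval of length $\sqrt{(t+1)^2-j^2}-\sqrt{t^2-j^2}\ge1$. Hence

$$\#\{k_2\in\mathbf Z:\ t\le|(j,k_2)|<t+1\}\asymp\Big(\frac{1+t}{1+t-|j|}\Big)^{1/2}.\tag{18}$$

In particular, the annulus $t\le|k|<t+1$ contains $\asymp1+t$ lattice points.

For the point, (17) gives $\ell_\varepsilon\asymp\omega_\varepsilon^2\asymp\varepsilon^{2\gamma}W^{-1}$.

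For the plane, (17) gives $\omega_\varepsilon^2\asymp\varepsilon^{2\gamma}W^{-2}$. Take $p=c/W$ with $c$ small, and put $p_k=p$ for $z(p)\le|k|<z(p)+1$. This yields $\ell_\varepsilon\ge c'\varepsilon^{2\gamma}W^{\gamma-2}$. The projection estimator with cutoff $|k|\le z(p)$ has squared bias and variance of this same order.

It remains to treat the line. Summing (18) against the exponentially decreasing weight $\chi$, we find for $W/2\le z\le W$

$$\begin{aligned}S_j(z)&\asymp W^{-3/2}(1+z-|j|)^{-1/2}, && |j|\le z,\\ S_j(z)&\le CW^{-3/2}e^{-c(|j|-z)}, && |j|>z.\end{aligned}\tag{19}$$

Thus $\omega_\varepsilon^2\asymp\varepsilon^{2\gamma}W^{-3/2}$. We claim that

$$\ell_\varepsilon\asymp\omega_\varepsilon^2J^\gamma,\qquad J=\sum_{1\le n\le W}n^{-1/(2\gamma)} .\tag{20}$$

This gives the three remaining rows of the table.

For the upper bound, the indices with $p_j<\varepsilon$ contribute at most $\sum_j\psi_j(\varepsilon)=O(\varepsilon^{1+\gamma})$, which is negligible. Let $\varepsilon\le p\le1$, so that $W/2\le z(p)\le W$, and put $n_j=W-|j|$. If $n_j\ge0$, then either $z(p)-|j|\ge n_j/2$, or

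$$p^{1-\gamma}=e^{-4\pi y(W-z(p))}\le e^{-2\pi yn_j}.$$

If $n_j<0$, then $|j|-z(p)\ge|n_j|$. In all cases (17) and (19) give

$$\psi_j(p)\le C\omega_\varepsilon^2\Big[p^{1-\gamma}(1+|n_j|)^{-1/2}\mathbf 1\{n_j\ge0\}+e^{-c|n_j|}\Big].$$

Hölder's inequality now yields $\ell_\varepsilon\le C\omega_\varepsilon^2J^\gamma$.

If $\gamma<1/2$, then $J$ is bounded, and the lower bound follows from $2\ell_\varepsilon\ge\omega_\varepsilon^2$. If $\gamma\ge1/2$, the terms with $n\ge\sqrt W$ make up at least a fixed fraction of $J$. Take $p_j=c\,n_j^{-1/(2\gamma)}/J$ when $n_j\ge\sqrt W$, and $p_j=0$ otherwise. For these indices $W-z(p_j)=O(\log W)$, so $0\le z(p_j)-|j|\le n_j$ for small $\varepsilon$. By (17) and (19),

$$\ell_\varepsilon\ge c\,\omega_\varepsilon^2\sum_{n_j\ge\sqrt W}p_j^{1-\gamma}n_j^{-1/2}\ge c'\omega_\varepsilon^2J^{\gamma}.$$

This proves (20). ∎

**Remark 4.1** In the two-dimensional problem of Golubev & Khasminskii (2001), formula (17) with $k\in\mathbf Z$ gives $d_\varepsilon\asymp\varepsilon^{2\gamma}W^{-2}$, which is the order of their minimax risk. Theorem 2.2 therefore shows that $\limsup_{\varepsilon\to0}\ell_\varepsilon/r_\varepsilon>1$ for all $0<y<L$. In that problem, and in every case of Theorem 4.1, the estimator of Section 3 is asymptotically minimax.

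## REFERENCES

Allard, T. (2025) Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.

Belitser, E. N., Levit, B. Ya. (1995) On minimax filtering over ellipsoids. *Mathematical Methods of Statistics* **4** 259–273.

Donoho, D. L. (1994) Statistical estimation and optimal recovery. *The Annals of Statistics* **22** 238–270.

Donoho, D. L., Liu, R. C., MacGibbon, B. (1990) Minimax risk over hyperrectangles, and implications. *The Annals of Statistics* **18** 1416–1437.

Fan, K. (1953) Minimax theorems. *Proceedings of the National Academy of Sciences USA* **39** 42–47.

Golubev, G., Khasminskii, R. (2001) A statistical approach to the Cauchy problem for the Laplace equation. In *State of the Art in Probability and Statistics*, IMS Lecture Notes–Monograph Series **36** 419–433.

Juditsky, A., Nemirovski, A. (2018) Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *The Annals of Statistics* **46** 1603–1629.

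Le Cam, L. (1986) *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

Pathak, R., Wainwright, M. J., Xiao, L. (2024) Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *The Annals of Statistics* **52**.

Pinsker, M. S. (1980) Optimal filtering of square integrable signals in Gaussian white noise. *Problems of Information Transmission* **16** 120–133.

Sacks, J., Strawderman, W. (1982) Improvements on linear minimax estimates. In *Statistical Decision Theory and Related Topics III*, Vol. 2, 287–304. Academic Press, New York.

Stein, C. (1972) A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* **2** 583–602.
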